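# First-order phase transitions in finite-range low-rank matrix estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The replica-symmetric formula of Lelarge and Miolane shows that the minimum mean square error (MMSE) of rank-one matrix estimation can jump at a critical signal strength. In their model every variable interacts with all the others. We prove that the jump survives when each variable interacts with only a bounded number of others. For every finitely supported prior, every non-degenerate jump between two minimizers of their formula persists in a finite-range lattice model in every dimension $d\ge3$. Its location and size converge to the mean-field ones as the number of variables per site grows. The jump may be arbitrarily small, and the two phases are not related by any symmetry.

## 1 Introduction

Let $X\in\mathbb R^n$ have i.i.d. entries with law $P_0$ and second moment $\rho$, and suppose that we observe $\sqrt{\lambda/n}\,XX^\top$ in Gaussian noise. Write $i(\gamma)$ for the mutual information of the scalar channel $\sqrt\gamma X_0+Z_0$. Lelarge and Miolane [1] (see also [2]) proved that the mutual information per variable converges to the minimum of
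$$\Psi_\lambda(q)=i(\lambda q)+\frac\lambda4(\rho-q)^2,\qquad q\ge0 .$$
They also proved that the matrix MMSE converges to $\rho^2-q^2$ whenever the minimizer $q$ is unique. At the exceptional values of $\lambda$ the MMSE jumps. These jumps underlie the conjectured hard phases of sparse PCA and community detection.

It is natural to ask whether a jump is an artifact of the infinite range. Spatially coupled and Kac models are known to recover the mean-field free energy as their range diverges [2, 3]. This does not answer the question, since smooth functions can converge to a function with a corner. Indeed, disorder rounds first-order transitions in dimension $d\le2$ [4, 5].

The question also matters in the theory of glasses. A posterior distribution is a spin glass on the Nishimori line. Krzakala and Zdeborová [6] argued that a first-order transition on this line in finite dimension would be an exact realization of the ideal glass transition.

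The classical methods do not apply here.

- Lebowitz, Mazel and Presutti [7] transferred a mean-field first-order transition to finite range, but without disorder.
- Proofs of phase coexistence with disorder, from Bricmont–Kupiainen [8] to Ding–Zhuang [9] and its extension [10], use a symmetry in law that exchanges the phases.
- Results on lattice synchronization [11] prove order at low noise but do not determine the nature of the transition.

We prove an analogue of the Lebowitz–Mazel–Presutti theorem for low-rank matrix estimation. Section 2 states the results. Sections 3–5 contain the estimates, and Section 6 combines them.

## 2 Main results

### 2.1 Finite-range matrix estimation

Let $P_0$ have finite support and put $G(\gamma)=\rho-\mathrm{mmse}(\gamma)$. The I-MMSE relation [12] gives $\Psi_\lambda'(q)=\frac\lambda2(q-G(\lambda q))$.

**Definition.** We call $\lambda_0>0$ a *regular transition point* if $\Psi_{\lambda_0}$ has exactly two minimizers $q_-<q_+$, and $\lambda_0G'(\lambda_0q_\pm)<1$.

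The last condition says that $\Psi_{\lambda_0}''(q_\pm)>0$. Both minimizers solve $q=G(\lambda_0q)$, even if $q_-=0$. They continue smoothly to local minimizers $q_\pm(\lambda)$ for $\lambda$ near $\lambda_0$. The function $\Delta(\lambda)=\Psi_\lambda(q_-(\lambda))-\Psi_\lambda(q_+(\lambda))$ satisfies
$$\Delta(\lambda_0)=0,\qquad \Delta'(\lambda_0)=(q_+^2-q_-^2)/4>0 .$$

Let $\mathbb T$ be a $d$-dimensional discrete torus. Each site carries $n$ i.i.d. variables with law $P_0$. For $c\in\mathbb T$, the *cell* $c$ is the set of sites $c+\{0,1\}^d$, and $X_c\in\mathbb R^N$, $N=2^dn$, is the vector of its variables. For every cell we observe
$$Y_c=\sqrt{\frac{\lambda}{2^dN}}\,X_cX_c^\top+Z_c. \tag{1}$$
The $Z_c$ are independent symmetric Gaussian matrices, with variance $1$ off the diagonal and $2$ on it. Each variable interacts with fewer than $3^dn$ others.

We **keep $n$ fixed** and let the torus grow. Modifying the observations of one cell changes the mutual information by at most the entropy of $X_c$. Cutting the torus into cubes therefore shows that
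$$I_n(\lambda)=\lim_{\mathbb T}\frac{I(X;Y)}{n|\mathbb T|}$$
exists. This function is concave. Wherever it is differentiable,
$$\mathrm{MMSE}_n(\lambda):=\lim_{\mathbb T}N^{-2}\,\mathbb E\big\|X_cX_c^\top-\mathbb E[X_cX_c^\top|Y]\big\|_F^2=4I_n'(\lambda).$$

**Theorem 1.** *Let $d\ge3$ and let $\lambda_0$ be a regular transition point. There is a sequence $\lambda_n\to\lambda_0$ such that, for every large enough $n$, $I_n$ is not differentiable at $\lambda_n$. Moreover,*
$$\mathrm{MMSE}_n(\lambda_n-0)\xrightarrow[n\to\infty]{}\rho^2-q_-^2,\qquad \mathrm{MMSE}_n(\lambda_n+0)\xrightarrow[n\to\infty]{}\rho^2-q_+^2 .$$

Theorem 1 follows from the coexistence of two phases. Let $V$ be a cube of cells and $\sigma=\pm$. Observe (1) for $c\in V$, and observe $\sqrt{2^{-d}\lambda q_\sigma(\lambda)}\,X_c+Z_c'$ for $c\notin V$, with $Z'_c$ standard Gaussian. Write $\langle\cdot\rangle$ for the average over a posterior sample $x$, and $m_c=x_c\cdot X_c/N$.

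**Theorem 2.** *In the setting of Theorem 1, at $\lambda=\lambda_n$ and for both signs $\sigma$,*
$$\sup_V\ \max_{c\in V}\ \mathbb E\big\langle(|m_c|-q_\sigma)^2\big\rangle\xrightarrow[n\to\infty]{}0 .$$

Thus, for fixed large $n$, side information on the boundary of an arbitrarily large cube selects the overlap everywhere inside it.

Wherever $I_n$ is differentiable, the MMSE is approached in linear time by exact inference in cubes of bounded size (compare [13]). The jump therefore occurs without a hard phase. We do not treat $d\le2$, degenerate minimizers, or three coexisting phases.

### 2.2 Example: sparse PCA

Let $P_0=\mathrm{Ber}(\rho)$, $\ell=\log(1/\rho)$, $\lambda=4\theta\ell/\rho$ and $q=u\rho$. As $\rho\to0$, $\Psi_\lambda(q)/(\rho\ell)$ converges locally uniformly to $\min(2\theta u,1)+\theta(1-u)^2$ [14]. The two local minima $u=0$ and $u=1$ of this limit exchange roles at $\theta=1$.

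Since $G'$ is the mean squared posterior variance, $G'\le\min(G,\mathrm{mmse})$. We also have the elementary bounds $G(\gamma)\le2\rho^2e^\gamma$ and $\mathrm{mmse}(\gamma)\le\rho^{5/6}e^{-5\gamma/72}$. They give $\Psi_\lambda''>0$ for $u\le1/10$ and for $u\ge9/10$ when $\theta$ is near $1$. So there is a regular transition point for every small $\rho$.

### 2.3 Proof techniques

We use a Peierls argument, with an induction on scales in the spirit of Pirogov–Sinai theory [15]. The interpolation bounds of Krzakala–Xu–Zdeborová [16] and El Alaoui–Krzakala [17], applied only near an interface, show that interfaces are costly.

It remains to compare the free energies of the two phases inside the interface, with an error much smaller than its area. Their means are compared using Shearer's inequality along a staircase that follows the interpolation path. Their fluctuations are controlled by the coarse-graining of Fisher–Fröhlich–Spencer [18], as in [9]. An inequality for likelihood ratios takes the place of the missing symmetry.

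## 3 Local interpolation bounds

### 3.1 Notation

Distances between cells are $\ell^\infty$ distances, and *adjacent* means at distance $1$. Cells at distance at least $2$ share no site. We write $A^r$ for the $r$-neighbourhood of $A$, and $\partial A$ for the set of adjacent pairs $(c,c')$ with $c\in A$, $c'\notin A$. The torus is always large enough for the finite subsets of $\mathbb Z^d$ under consideration to embed in it.

Constants $K$ may change from line to line, and $n$ is large. The notation $o(\cdot)$ refers to $n\to\infty$ and is uniform over sets of cells and over tori.

Given a size $s\ge1$, we write $\xi\preceq\eta$ if
$$\mathbb P(\xi>\eta+Kn^{3/4}u)\le\exp(-n^{1/5}u/K)\quad\text{for all }u\ge s .$$
This holds if $\mathbb Ee^{\xi-\eta}\le1$, or if $\xi-\eta$ is centered and sub-Gaussian with variance proxy $Kns$. It is preserved by adding boundedly many inequalities, and by maximizing $\xi-\eta$ over $(Kn)^{Ks}$ choices. It implies $\mathbb E\xi\le\mathbb E\eta+o(n)s$.

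A *design* $D$ gives each cell three things:

- an observation (1) with a parameter $t_c\le K$ in place of $\lambda$;
- a scalar observation $\sqrt{2^{-d}h_c}\,X_c+Z'_c$ of strength $h_c\in[0,\infty]$, where $\infty$ reveals $X_c$;
- a deterministic *charge*.

We put
$$\mathcal J(D)=\log\frac{\mathbb P(X\mid\text{data})}{\mathbb P(X)}+\text{total charge},\qquad J(D)=\mathbb E\mathcal J(D).$$
Let $T$ be a set of cells and $p\in[0,K]^T$. The design $D[p]$ replaces the matrix observation of each $c\in T$ by a scalar observation of strength $t_cp_c$, and adds the charge $nt_c(\rho-p_c)^2/4$.

A cell is *real* if $(t_c,h_c)=(\lambda,0)$ and it has no charge. It has *level* $p_c$ if it is obtained from a real cell by this replacement. A design in which every cell has a level is identified with its profile $p$. For such a design,
$$J(p)=n\sum_z\Big[\Psi_\lambda(\bar p_z)+\frac\lambda4\mathrm{var}_z(p)\Big], \tag{2}$$
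where $\bar p_z$ and $\mathrm{var}_z(p)$ are the mean and variance of $p$ over the $2^d$ cells containing the site $z$.

Finally, $a_c$ denotes $|m_c|$ rounded to a multiple of $1/n$. We call $(a_c)$ the *pattern* of $x$.

### 3.2 The two bounds

**Lemma 3.** *For every design $D$, every $p\in[0,K]^T$ and every pattern $\alpha$, with $s=|T|$,*
$$\mathcal J(D)\preceq\mathcal J(D[p]), \tag{3}$$
$$\log\langle\mathbf 1\{a=\alpha\text{ on }T\}\rangle\preceq\mathcal J(D)-\mathcal J(D[p])+\frac n2\sum_{c\in T}t_c(\alpha_c-p_c)^2 . \tag{4}$$

*Proof.* Let $\mathcal D$ be all the data of $D$ except the matrix observations on $T$, and let $\mu$ be the posterior given $\mathcal D$. Fix signs $\epsilon_c$. Let $H_u$ be the log-likelihood ratio, against pure noise, of the following observations on $T$: matrix observations with parameters $ut_c$, and scalar observations of strengths $(1-u)t_cp_c$ generated from $\epsilon_cX_c$.

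For a set $\mathcal S$ of configurations put $\mathcal Z_u=\sum_{x\in\mathcal S}\mu(x)e^{H_u(x)}$. Let $\mathbb E'$ average over the noise of these observations only, and let $R_c$ be the overlap in $c$ of two replicas. Gaussian integration by parts gives
$$\frac{d}{du}\mathbb E'\log\mathcal Z_u=\sum_{c\in T}nt_c\,\mathbb E'\Big\langle\tfrac12(\epsilon_cm_c-p_c)^2-\tfrac14(R_c-p_c)^2-\tfrac14p_c^2\Big\rangle_u . \tag{5}$$
Also, $\log\mathcal Z_u-\mathbb E'\log\mathcal Z_u$ is sub-Gaussian with proxy $Kns$.

Let $Z_u$ denote the unrestricted sum with $\epsilon\equiv1$, and put $F=\log(Z_1/Z_0)+\sum nt_cp_c^2/4$. Then
$$\mathcal J(D[p])-\mathcal J(D)-F=H_0(X)-H_1(X)+\sum nt_c\big(\tfrac14\rho^2-\tfrac12\rho p_c\big).$$
This has mean $O(s)$ and is sub-Gaussian with proxy $Kns$. So we may replace $\mathcal J(D[p])-\mathcal J(D)$ by $F$.

For (4), let $\mathcal S$ fix the pattern and the signs $\epsilon_c$ of the $m_c$. By (5),
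$$\log\mathcal Z_1\preceq\log\mathcal Z_0+\sum nt_c\big[\tfrac12(\alpha_c-p_c)^2-\tfrac14p_c^2\big].$$
Realize $\mathcal Z_0$ with the noise $\epsilon_cZ'_c$ and drop the restriction to $\mathcal S$. The result is the likelihood ratio of the scalar data of $D[p]$ under another model, so $\mathbb E[\mathcal Z_0/Z_0]\le1$. Summing over the signs proves (4).

For (3), let $\mathcal B=\{\mathbb E'F<-v\}$, an event determined by $(X,\mathcal D)$. Conditionally on $\mathcal B$, the posterior is $\mu$ restricted to $\mathcal S=\{x:(x,\mathcal D)\in\mathcal B\}$. Take this $\mathcal S$ and $\epsilon\equiv1$. By the Nishimori identity, $m_c$ and $R_c$ have the same conditional law. Hence (5) gives
$$\mathbb E[\log(\mathcal Z_1/\mathcal Z_0)\mid\mathcal B]\ge-\sum nt_cp_c^2/4 .$$
Now $Z_1\ge\mathcal Z_1$, while $\mathcal Z_0/Z_0$ is the posterior probability of $\mathcal B$, so that $\mathbb E[Z_0/\mathcal Z_0\mid\mathcal B]\le1/\mathbb P(\mathcal B)$. Therefore $-v\ge\mathbb E[F\mid\mathcal B]\ge\log\mathbb P(\mathcal B)$. With Gaussian concentration this proves (3). ∎

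**Corollary 4.** *(i) We have*
$$-o(n)|T|\le J(D[p])-J(D)\le\frac n2\sum_{c\in T}t_c\,\mathbb E\langle(a_c-p_c)^2\rangle+o(n)|T| .$$
*(ii) If $T$ contains every cell with $t_c>0$, and $f(p)=J(D[p])$, then*
$$\mathcal J(D[p])+\langle f(a)\rangle-f(p)\preceq\mathcal J(D).$$

*Proof.* Apply (4) to all $\alpha$ simultaneously and average over the posterior law of the pattern. The left side becomes minus an entropy, which is at least $-|T|\log(Kn)$. Together with (3), this gives (i).

For (ii), do the same with the profile $\alpha$ in place of $p$ in (4). The difference $\mathcal J(D[\alpha])-\mathcal J(D[p])$ is a sum of at most $Kn|T|$ independent sub-Gaussian terms, and its mean is $f(\alpha)-f(p)$. ∎

Taking $T=\mathbb T$ and using (2), we recover the mean-field limit
$$I_n(\lambda)\xrightarrow[n\to\infty]{}\min\Psi_\lambda . \tag{6}$$

## 4 The mean free energy of a region

From now on $q_\pm=q_\pm(\lambda)$ and $|\lambda-\lambda_0|\le w_n$, where $w_n\to0$ is chosen in Section 6.3. Define
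$$\Phi_\sigma(A)=\mathcal J(q_\sigma)-\mathcal J(\text{real on }A,\ \text{level }q_\sigma\text{ elsewhere}),\qquad\phi_\sigma=\mathbb E\Phi_\sigma .$$
These functions are additive over sets at distance at least $2$.

### 4.1 An upper bound for both phases

**Proposition 5.** *For every finite $A$ and every cube $Q$ of side $\ell$,*
$$\phi_\sigma(A)\le\big(\ell^{-d}\phi_\sigma(Q)+Kn/\ell\big)|A|+o(n)|\partial A| .$$

*Proof.* Cutting a large torus into cubes gives $\phi_\sigma(\mathbb T)/|\mathbb T|\le\ell^{-d}\phi_\sigma(Q)+Kn/\ell$. With $\theta=|A|/|\mathbb T|$, it suffices to prove that $\phi_\sigma(A)-\theta\phi_\sigma(\mathbb T)\le o(n)|\partial A|$.

Fix $\lambda_1$ close to $\lambda_0$, on the side where $q=q_\sigma(\lambda_1)$ is the unique minimizer of $\Psi_{\lambda_1}$. Put $\gamma=\lambda_1q$. Quadratic growth of $\Psi_{\lambda_1}$ around $q$ means that, for some $\kappa\in(0,1)$,
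$$i(\gamma+u)\ge i(\gamma)+\frac{(\rho-q)u}2-\frac{(1-\kappa)u^2}{4\lambda_1}\qquad(u\ge-\gamma). \tag{7}$$

For parameter pairs $P=(t,h)$ and $P'$, let $I(P,P')$ be the mutual information with $P$ on $A$ and $P'$ elsewhere. Let $I(P)=I(P,P)$, $O=(0,\gamma)$, and
$$\chi(P)=\theta I(P)+(1-\theta)I(O)-I(P,O).$$
Thus $\chi(O)=0$. If $\gamma$ were equal to $\lambda q_\sigma(\lambda)$, then $\chi(\lambda,0)$ would be $\phi_\sigma(A)-\theta\phi_\sigma(\mathbb T)$. The dependence on $\gamma$ cancels except at $K|\partial A|$ sites, so the two quantities differ by at most $Kn|\lambda-\lambda_1||\partial A|$.

*One step.* Let $P$ and $P'=(t,h)$ be comparable coordinatewise, with $t\le\lambda_1$ and $h+tp=\gamma$ for some $p\in[0,q]$. Mutual information is submodular in conditionally independent observations. So $I(P,P')$ is a submodular, translation-invariant function of $A$. Shearer's inequality for the translates of $A$ gives
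$$I(P,P')-I(P')\ge\theta\big(I(P)-I(P')\big).$$
In both designs on the left, replace the cells of $A^1\setminus A$ using the constant profile $p$. This gives them the parameters $O$ and decouples $A$ from the exterior. The exterior terms and the charges cancel, and Corollary 4(i) yields
$$I(P,P')-I(P')\le I(P,O)-I(P',O)+Kn\big(t\,\mathbb E\langle(a_c-p)^2\rangle+o(1)\big)|\partial A| .$$
Here the average refers to the homogeneous design $P'$, so it does not depend on $c$.

For that design, (7) and Jensen's inequality give
$$f(a)-f(p)\ge nt\sum_c\Big[\frac\kappa4(a_c-p)^2-\frac12(q-p)(a_c-p)\Big].$$
By Corollary 4, the average of the left side is at most $o(n)|\mathbb T|$. Therefore $t\,\mathbb E\langle(a_c-p)^2\rangle\le K\kappa^{-2}t(q-p)^2+o(1)$, and
$$\chi(P)\le\chi(P')+n\big(K\kappa^{-2}t(q-p)^2+o(1)\big)|\partial A| . \tag{8}$$

*The staircase.* Let $t_k=k\lambda_1/M$. Go from $(\lambda,0)$ to $(\lambda_1,0)$. Then, for $k=M,\dots,1$, take the two steps
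$$(t_k,\gamma-t_kq)\to(t_k,\gamma-t_{k-1}q)\to(t_{k-1},\gamma-t_{k-1}q).$$
This path ends at $O$. Along it, $q-p$ is either $0$ or $q/k$. Summing (8),
$$\chi(\lambda,0)\le n\big(K\kappa^{-2}M^{-1}\log M+o(1)\big)|\partial A| .$$
Let $n\to\infty$, then $M\to\infty$, then $\lambda_1\to\lambda_0$. ∎

### 4.2 Two-sided bounds in a pure cube

Call a cube $Q$ *pure* if, for both signs, the design that is real on $Q$ and has level $q_\sigma$ elsewhere satisfies $\mathbb E\langle(a_c-q_\sigma)^2\rangle\le g_n$ for all $c\in Q$. The sequence $g_n\to0$ is fixed in Lemma 11. Let $\omega_{\sigma,j}$ be $2^{-jd}$ times the value of $\phi_\sigma$ on a cube of side $2^j$.

We shall use the relative isoperimetric inequality: in a box $C$ with sides at most $r$, the smaller of $|A\cap C|$ and $|C\setminus A|$ is at most $Kr$ times the number of pairs of $\partial A$ inside $C$.

**Proposition 6.** *Let $Q$ be a pure cube of side $L\in[2^j,2^{j+1})$. Then $\omega_{\sigma,j}=o(n)$. For all $A\subset Q$, both $\phi_\sigma(A)$ and $\phi_\sigma(Q)-\phi_\sigma(Q\setminus A)$ equal $\omega_{\sigma,j}|A|+o(n)|\partial A|$.*

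*Proof.* We drop the indices. Corollary 4(i) gives $|\phi(Q)-\phi(Q\setminus T)|\le o(n)|T|$. For $T\subset B\subset Q$, apply this to $(B^1\cap Q)\setminus B$ and to its union with $T$. By additivity,
$$|\phi(B)-\phi(B\setminus T)|\le o(n)(|T|+|\partial B|).$$
Taking $T=B$ shows that $\omega=o(n)$.

Removing inner boundaries now gives two facts. First, $\phi(Q)-\phi(Q\setminus A)=\phi(A)+o(n)|\partial A|$. Second, $\psi(B)=\phi(B)-\omega|B|$ satisfies
$$\Big|\psi\Big(\bigsqcup_k B_k\Big)-\sum_k\psi(B_k)\Big|\le o(n)\sum_k|\partial B_k| \tag{9}$$
for disjoint subsets of any translate of $Q$. Tiling a cube of side $2^j$ then gives $|\psi(C)|\le o(n)|\partial C|$ for every dyadic cube $C$ of side at most $2^j$.

Fix $\varepsilon\in(0,1)$. Since $|A|\le L|\partial A|$ and $|\psi(A)|\le o(n)|A|$, we may assume $\varepsilon2^j\ge1$. Let $\ell$ be the largest power of $2$ not exceeding $\varepsilon2^j$. If $B$ lies in a dyadic cube $C$ of side at most $\ell$, Proposition 5 gives $\psi(B)\le K\varepsilon n|\partial B|$. Applying this also to $C\setminus B$ and using (9),
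$$|\psi(B)|\le K\varepsilon n(|\partial B|+|\partial C|). \tag{10}$$

In each dyadic cube $C$ of side $\ell$, let $B_C$ be the smaller of $A\cap C$ and $C\setminus A$. Cover $B_C$ by the maximal dyadic subcubes $C'\subset C$ in which it has density greater than $2^{-d-1}$. Its density in each of them is at most $1/2$. By isoperimetry, the sum of all the $|\partial C'|$ is at most $K|\partial A|$.

The cubes $C$ in which $A$ has the majority have total boundary at most $K|A|/\ell\le K|\partial A|/\varepsilon$. So (9) gives $\psi(A)=\sum\pm\psi(B_C\cap C')+o(n)|\partial A|$. By (10), $|\psi(A)|\le K\varepsilon n|\partial A|$. ∎

## 5 Concentration over contours

Fix a cell $o$. A *region of size $s$* is a pair $(\Gamma,A)$, where $\Gamma$ is a connected set of $s$ cells at distance at most $s$ from $o$, and $A$ is a union of finite components of $\mathbb Z^d\setminus\Gamma$. There are at most $e^{Ks}$ such regions, and $|\partial A|\le Ks$.

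*With high probability* (w.h.p.) will mean with probability $1-o(1/n)$, simultaneously for all regions. Any family of inequalities $\preceq$ indexed by regions and patterns holds w.h.p. with error $o(n)s$.

### 5.1 Hard boundary conditions

Fix $\sigma$ and a cube $V$. Let $D$ be real on $V$ and of level $q_\sigma$ elsewhere. A *hard* cell has no charge and no matrix observation, and has $h=0$ if $\sigma=-$ and $h=\infty$ if $\sigma=+$. Let $D_B$ agree with $D$ on $B$ and be hard elsewhere. Put
$$\Theta(B)=\mathcal J(D_\emptyset)-\mathcal J(D_B).$$

**Lemma 7.**

(a) *$\Theta$ is additive over sets at distance at least $2$.*

(b) *There are variables $\zeta_c$ with $\mathbb E\zeta_c\le Kn$ such that $|\Theta(B)-\Theta(B\setminus\{c\})|\le\zeta_c$ for all $B$. The sums $\zeta(B)=\sum_{c\in B}\zeta_c$ are sub-Gaussian with proxy $Kn|B|$.*

(c) *If no cell lies in more than three of the sets $B_k$, then $\sum\pm\Theta(B_k)$ is sub-Gaussian with proxy $Kn\sum|B_k|$.*

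(d) *If $\emptyset=C_0\subset C_1\subset\dots$ and $B=\bigcup_{k\in\mathcal K}(C_k\setminus C_{k-1})$, then*
$$\mathbb E\exp\Big(\Theta(B)-\sum_{k\in\mathcal K}[\Theta(C_k)-\Theta(C_{k-1})]\Big)\le1 .$$

*Proof.* Part (a) holds because the posterior factorizes.

For (b), take $\zeta_c=Kn+2\sum_{c'}\max_x|\tilde H_{c'}(x)|$. Here $c'$ ranges over $c$ and its neighbours, and $\tilde H_{c'}$ is the Gaussian part of the log-likelihood of $c'$.

For (c), use Gaussian concentration given $X$, and then the bounded differences inequality. Changing one variable changes the mean and the covariance of the Hamiltonian by $O(1)$, and hence changes the conditional mean by $O(1)$.

In (d) the charges cancel. Let $Y_B$ be the data of $D$ on $B$. If $\sigma=-$, then $\Theta(B)$ is the log-density of $Y_B$, up to a sum of single-cell terms. With $S_k=C_k\setminus C_{k-1}$, the exponential is
$$\prod_{k\in\mathcal K}\frac{p(Y_{S_k}\mid Y_{C_{k-1}\cap B})}{p(Y_{S_k}\mid Y_{C_{k-1}})},$$
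which is the terminal value of a martingale of mean $1$.

If $\sigma=+$, let $B^\circ$ be the set of sites all of whose cells lie in $B$. Up to charges, $\Theta(B)=-\log\mathbb P(X_{B^\circ}\mid Y,X\text{ off }B^\circ)$. With $G_k=C_k^\circ\setminus C_{k-1}^\circ$, the exponential is
$$\frac{\prod_{k\in\mathcal K}\mathbb P(X_{G_k}\mid Y,X\text{ off }C_k^\circ)}{\mathbb P(X_{B^\circ}\mid Y,X\text{ off }B^\circ)} .$$
The numerator sums to $1$ over the values on $\bigcup_{k\in\mathcal K}G_k$, as one sees by summing in increasing order of $k$. This set contains $B^\circ$. So the sum of the numerator over the values on $B^\circ$ is at most $1$, which proves (d). ∎

### 5.2 Chaining

This is the only place where we use $d\ge3$.

**Proposition 8.** *For each region choose a set $S\subset\Gamma$. For every $\varepsilon>0$, w.h.p.,*
$$\Theta(A\cup S)-\Theta(S)\le\mathbb E[\Theta(\mathbb T)-\Theta(\mathbb T\setminus A)]+\varepsilon ns,$$
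$$\Theta(\mathbb T)-\Theta(\mathbb T\setminus A)\ge\mathbb E[\Theta(A\cup S)-\Theta(S)]-\varepsilon ns .$$

*Proof.* **Step 1: coarse-graining.** Fix a large integer $b$. Constants that depend on it are written $K_b$. Put $b_j=2^jb$, $r_0=1$ and $r_{j+1}=r_jb_j^d$. Let $A_j$ be the union of the cubes of the grid of mesh $r_j$ in which $A$ has the majority.

The isoperimetric inequality, applied in single cubes and in pairs of neighbouring cubes, gives
$$|A\triangle A_j|\le Kr_js,\qquad|\partial A_j|\le Ks .$$
In particular $A_j=\emptyset$ unless $r_j^2\le r_j^{d-1}\le Ks$.

We define sets $M_j$ and $T_j=M_0\cup\dots\cup M_j$ recursively, starting from $T_{-1}=\emptyset$. Take a grid of *blocks* of side $r_jb_j$. Let $\Sigma_j$ be the set of cells of $T_{j-1}$ that are adjacent to another block. Shift the grid so that $|\Sigma_j|\le K|T_{j-1}|/(r_jb_j)$, which is possible by averaging. Let $M_j$ be the union of the blocks that meet $A_j\triangle A_{j+1}$ or contain an endpoint of a pair of $\partial A_{j+1}$. For $j=0$, add the blocks that meet $\Gamma$.

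At most $Ks/r_j^{d-1}$ of these blocks fail to lie inside $A_j\triangle A_{j+1}$. Hence
$$|T_j|\le Kr_{j+1}s,\qquad|\Sigma_j|\le Ks/b_j .$$

**Step 2: a chain.** Let $E_j=M_j\cap A_j$. Outside $T_{j-1}$, the sets $A$ and $A_j$ agree. So in the chain
$$\emptyset\subset S\subset S\cup E_0\subset T_0\subset T_0\cup E_1\subset T_1\subset\dots\subset\mathbb T,$$
the steps that add the $E_j$ add exactly $A$. The sum of their increments is
$$\tilde\Theta=\Theta(S\cup E_0)-\Theta(S)+\sum_{j\ge1}[\Theta(T_{j-1}\cup E_j)-\Theta(T_{j-1})].$$
Lemma 7(d), applied to $A\cup S$ and to $\mathbb T\setminus A$, gives
$$\Theta(A\cup S)-\Theta(S)\preceq\tilde\Theta\preceq\Theta(\mathbb T)-\Theta(\mathbb T\setminus A).$$
It therefore suffices to show that $|\tilde\Theta-\mathbb E\tilde\Theta|\le(K/b+o(1))ns$ w.h.p.

**Step 3: separating the scales.** By Lemma 7(a) and (b), splitting a set into two parts changes $\Theta$ by at most $2\zeta(\Sigma)$, provided that $\Sigma$ meets every adjacent pair joining the parts.

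Let $W_j=T_{j-2}\setminus M_{j-1}$. A cell of $W_j$ adjacent to $M_{j-1}$ lies in $\Sigma_{j-1}$. A cell of $W_j\setminus E_j$ adjacent to $E_j$ lies in $A_j$, because $M_{j-1}$ contains the endpoints of $\partial A_j$. It is therefore outside $M_j$, and lies in $\Sigma_j$. Thus, up to an error $4\zeta(\Sigma_{j-1})+4\zeta(\Sigma_j)$, the $j$-th increment is
$$\Theta(M_{j-1}\cup E_j)-\Theta(M_{j-1})-\Theta(W_j\cap E_j).$$

Split $W_j\cap E_j$ into the sets
$$W_{ij}=(E_j\cap M_i)\setminus(M_{i+1}\cup\dots\cup M_{j-1}),\qquad i\le j-2 .$$
For $i<l$, a cell of $W_{ij}$ adjacent to $W_{lj}$ lies in $\Sigma_l$. This cell and $l$ determine $j$, which is the first index after $l$ such that $M_j$ contains the cell. So, up to a total error $10\sum_j\zeta(\Sigma_j)$, we have $\tilde\Theta=\Theta(S\cup E_0)-\Theta(S)+\sum_{i\ge0}\Xi_i$, where
$$\Xi_i=\Theta(M_i\cup E_{i+1})-\Theta(M_i)-\sum_{j\ge i+2}\Theta(W_{ij}).$$

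Now take a union bound over regions. It gives $\zeta(\Sigma_j)\le Kns/b_j+n^{3/4}s\,b_j^{-1/2}$ w.h.p. So the total error is at most $(K/b+o(1))ns$, both w.h.p. and in mean. The same union bound shows that $\Theta(S\cup E_0)-\Theta(S)$ is within $o(n)s$ of its mean.

**Step 4: counting.** Let $r=r_l$ with $r^2\le Ks$. Sample every $r^2$ steps a walk of length $Ks$ that starts at $o$ and covers $\Gamma$. This covers the $Kr$-neighbourhood of $\Gamma$ by $Ks/r^2$ grid cubes of side $r^2$, and there are at most $e^{Ks/r^2}$ such covers.

The set $A_l$ is determined by its boundary faces. There are at most $Ks/r^{d-1}\le Ks/r^2$ of them, chosen among the $Kr^ds/r^2$ faces in the cover. So $A_l$ takes at most $\exp(Ksr^{-2}\log 2r)$ values.

For $i\ge1$, the sets appearing in $\Xi_i$ are determined by $(A_l)_{l\ge i}$ and the shifts of the corresponding grids. For $i=0$ they are determined by the region. In both cases there are at most $\exp(K_bsr_i^{-3/2})$ choices.

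By Lemma 7(c), $\Xi_i$ has variance proxy $Knr_{i+2}s\le K_bnr_i^{13/10}s$. Therefore
$$\mathbb P\big(|\Xi_i-\mathbb E\Xi_i|>n^{3/4}s\,r_i^{-1/10}\big)\le2\exp(-\sqrt n\,s\,r_i^{-3/2}/K_b).$$
This beats the number of choices. Since $sr_i^{-3/2}\ge s^{1/4}/K$, the failure probabilities sum over $i$ and $s$ to $o(1/n)$. The deviations sum to $o(n)s$. ∎

The proof uses only properties (a)–(d). So it also applies to $\Theta(B)=\sum_{z\in B}\iota_z$, where the $\iota_z$ are i.i.d. and each is a sum of $n$ independent sub-Gaussian variables. Treating the at most $Ks$ sites of $\Gamma$ by a direct union bound, we obtain the following.

**(∗)** If two designs without matrix observations agree outside $A\cup\Gamma$ and are each constant on $A$, then w.h.p. the difference of their $\mathcal J$'s is within $\varepsilon ns$ of its mean.

### 5.3 Removing the hard boundary

**Lemma 9.** *Let $\lambda=\lambda_0$. For a finite set $S$, let $f(p)$ be the value of $J$ for the design with levels $p$ on $S$ and hard cells elsewhere. Then $f$ has a minimizer with $|p_c-q_\sigma|\le Ke^{-\mathrm{dist}(c,S^c)/K}$.*

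*Proof.* Take $\sigma=+$. The case $\sigma=-$ is the same with the order reversed.

Since $i$ is concave, $f$ is submodular, jointly in $p$ and in the levels outside $S$. So it has a greatest minimizer, and this minimizer increases with the outside levels. Let $p^S$ be the greatest minimizer for the hard boundary. With outside level $q_+$, the constant $q_+$ is a minimizer by (2), so $p^S\ge q_+$. Monotonicity also gives $p^S\le p^B$ on $B$ whenever $B\subset S$.

Let $u_r$ be the central value of $p^B$ for a cube $B$ of radius $r$. It suffices to show that $u_r\to q_+$ exponentially fast.

The sequence $u_r$ decreases to a limit $u$, and $p^B\ge u_{2r}\ge u$ throughout $B$. If $u>q_+$, then (2) gives $f(p^B)-f(q_+)\ge n(r^d/K-Kr^{d-1})$, which is impossible for large $r$. So $u=q_+$.

Finally, stationarity reads $p_c=2^{-d}\sum_{z\in c}G(\lambda_0\bar p_z)$. Hence $u_r\le G(\lambda_0u_{r-1})$, and $\lambda_0G'(\lambda_0q_+)<1$ concludes the proof. ∎

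**Proposition 10.** *Fix $R\ge2$ and $\varepsilon>0$, and put $\varepsilon'=\varepsilon+Ke^{-R/K}$. W.h.p., all regions with $A^{3R}\subset V\cap(A\cup\Gamma)$ satisfy*
$$\Phi_\sigma(A^R)\le\phi_\sigma(V)-\phi_\sigma(V\setminus A^{R+1})+\varepsilon'ns,$$
$$\Phi_\sigma(V)-\Phi_\sigma(V\setminus A^{R+1})\ge\phi_\sigma(A^R)-\varepsilon'ns .$$

*Proof.* Let $S=A^{3R}\setminus A$. Take the profile of Lemma 9 on $S$ and reset it to $q_\sigma$ on the layer $A^{R+1}\setminus A^R$. The resulting profile $p$ minimizes $f$, at the present value of $\lambda$, up to $\eta=(Ke^{-R/K}+o(1))ns$.

Consider designs $(x|y)$ that have level $q_\sigma$ on this layer, design $x$ on $A^R$, and design $y$ outside $A^{R+1}$. The layer decouples the two sides, so $\mathcal J(x|y)$ is a function of $x$ plus a function of $y$. Let "in" be hard on $A$ and equal to $p$ on $A^R\setminus A$. Let "out" be equal to $p$ on $A^{3R}\setminus A^{R+1}$ and hard beyond.

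Inequality (3) and Corollary 4(ii) give
$$\mathcal J(D_{A\cup S})\preceq\mathcal J(\mathrm{real}|\mathrm{out}),\qquad\mathcal J(D_{\mathbb T\setminus A})\preceq\mathcal J(\mathrm{in}|D),\qquad\mathcal J(\mathrm{in}|\mathrm{out})\preceq\mathcal J(D_S)+\eta .$$
Put $\nu=\mathcal J(\mathrm{in}|q_\sigma)-\mathcal J(q_\sigma|q_\sigma)$. By the decoupling, these inequalities imply
$$\Phi_\sigma(A^R)+\nu\preceq\Theta(A\cup S)-\Theta(S)+\eta,$$
$$\Theta(\mathbb T)-\Theta(\mathbb T\setminus A)\preceq\Phi_\sigma(V)-\Phi_\sigma(V\setminus A^{R+1})+\nu .$$
Insert these two bounds and their expectations in Proposition 8. The remaining term $\nu-\mathbb E\nu$ is controlled by (∗). ∎

## 6 Proof of the main theorems

Let $D$ be real on a cube $V$ and of level $q_\sigma$ elsewhere. By convention, set $a_c=q_\sigma$ outside $V$. Define
$$e_c=\min_\pm\ \max_{\mathrm{dist}(c,c')\le1}(a_{c'}-q_\pm)^2,\qquad e(B)=\sum_{c\in B}e_c .$$
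Let $\delta=(q_+-q_-)/4$. A cell is *good* if $e_c\le\delta^2$, and *bad* otherwise. A good cell has a sign, and adjacent good cells have the same sign. By non-degeneracy,
$$\sum_{z\in c}\Big[\Psi_\lambda(\bar a_z)-\min\Psi_\lambda+\frac\lambda4\mathrm{var}_z(a)\Big]\ge e_c/K . \tag{11}$$
If $c$ is good with sign $\sigma$, this also holds with $\Psi_\lambda(q_\sigma)$ in place of $\min\Psi_\lambda$.

Let $p$ be a profile equal to $q_\sigma$ outside $V$, and let $T\subset V$. Suppose that $V\setminus T=B_+\sqcup B_-$ and that $p=q_\pm$ on $B_\pm^1$. Then $\mathcal J(D[p])=\mathcal J(p)-\Phi_+(B_+)-\Phi_-(B_-)$, and (4) becomes
$$\log\langle\mathbf 1\{a=\alpha\text{ on }T\}\rangle\preceq\mathcal J(q_\sigma)-\mathcal J(p)+\Phi_+(B_+)+\Phi_-(B_-)-\Phi_\sigma(V)+\frac{\lambda n}2\sum_{c\in T}(\alpha_c-p_c)^2. \tag{12}$$

Our induction hypothesis is the following.

**(H$_L$)** For $V$ of side $L$ and for both $\sigma$, each cell is good with sign $\sigma$ with probability at least $1-1/n$.

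### 6.1 Overlap concentration

**Lemma 11.** *There is a sequence $g_n\to0$ such that, for $\lambda$ in a fixed neighbourhood of $\lambda_0$, (H$_L$) implies that $V$ is pure and that $|\phi_\sigma(V)|\le g_nn|V|$.*

*Proof.* Let $B_r$ be the ball of radius $r$ around $o$, and fix $R'$. With probability $1-o(1)$, all cells of $B_{R'}$ are good with sign $\sigma$, and the pattern on $B_{R'+1}$ has posterior probability at least $e^{-\sqrt n}$.

For such a pattern $\alpha$ and $2\le r\le R'$, apply (12) with $T=B_r\cap V$, and with $p=\alpha$ on $B_{r-1}$ and $p=q_\sigma$ elsewhere. By (3), $\Phi_\sigma(V\setminus T)\preceq\Phi_\sigma(V)$. Then (2) and (11) give
$$e(B_{r-2})\le Ke(B_r\setminus B_{r-2})+o(1).$$
Iterating, $e_o\le KR'^de^{-R'/K}+o(1)$. Since $R'$ is arbitrary, this proves purity. The bound on $\phi_\sigma(V)$ follows from Corollary 4(i), after enlarging $g_n$. ∎

### 6.2 The Peierls argument

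Define the continuous function
$$y_j(\lambda)=2^j\Big(\Delta(\lambda)+\frac{\omega_{+,j}-\omega_{-,j}}n\Big).$$

**Proposition 12.** *There is a constant $\tau>0$ such that the following holds for large $n$. (H$_1$) is true. If (H$_L$) holds with $2^j\le L<2^{j+1}$, and $|y_j|\le2\tau$, then (H$_{L+1}$) holds.*

*Proof.* Let $V$ have side $L+1$ and let $R$ be a large constant. A *contour* is a connected component of the $4R$-neighbourhood of the set of bad cells.

We use the standard fact that, for a finite connected $\Gamma$, the cells of a component of $\mathbb Z^d\setminus\Gamma$ that are adjacent to $\Gamma$ form a connected set ([19]; see also [15, §7.2.6]). So each component of the complement of a contour has a sign. If $o$ is not good with sign $\sigma$, then $o$ belongs to or is enclosed by a contour. For the outermost such contour $\Gamma$, the infinite component has sign $\sigma$.

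Let $s=|\Gamma|$, and let $A$ be the union of the components of sign $-\sigma$. Then $(\Gamma,A)$ is a region. Components of opposite signs are at distance more than $8R$, and $A^{4R}\subset V$. In particular, $A^{3R}$ lies in a cube $Q$ of side $L$, which is pure by Lemma 11.

Fix $(\Gamma,A)$ and the pattern $\alpha$ on $\Gamma^1$. Let $\Gamma_r$ be the set of cells at distance more than $r$ from $\mathbb Z^d\setminus\Gamma$. For $0\le r\le R$, apply (12) with $T=\Gamma_r\cap V$. Take $p=\alpha$ on $\Gamma_{r+1}$, $p=q_{-\sigma}$ on $A^{r+1}$, and $p=q_\sigma$ elsewhere. Then $B_{-\sigma}=A^r$ and $B_\sigma\subset V\setminus A^{R+1}$. The following bounds hold w.h.p.

- By (2), (11) and (∗),
$$\mathcal J(q_\sigma)-\mathcal J(p)\le-\sigma n\Delta|A|-n\,e(\Gamma_{r+2})/K+2\varepsilon ns .$$
- By (3), Proposition 10 in the cube $Q$, and Proposition 6,
$$\Phi_{-\sigma}(B_{-\sigma})\le\omega_{-\sigma,j}|A|+2\varepsilon'ns .$$
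- By (3), Proposition 10 in the cube $V$, and Proposition 6,
$$\Phi_\sigma(B_\sigma)-\Phi_\sigma(V)\le-\omega_{\sigma,j}|A|+2\varepsilon'ns .$$

The volume terms add up to $-\sigma n2^{-j}y_j|A|$. This is at most $K\tau ns$, because $|A|\le L|\partial A|$. The last term of (12) is at most $Kn\,e(\Gamma_r\setminus\Gamma_{r+2})$. So, for a constant $K_1$ independent of $R$,
$$\frac1n\log\langle\mathbf 1\{a=\alpha\text{ on }\Gamma^1\}\rangle\le-\frac{e(\Gamma_{r+2})}{K_1}+K_1e(\Gamma_r\setminus\Gamma_{r+2})+K(\varepsilon'+\tau)s . \tag{13}$$

The set $\Gamma_{R+2}$ contains at least $s/(9R)^d$ bad cells. We claim that, for $R$ large, some $r\le R$ satisfies $e(\Gamma_r\setminus\Gamma_{r+2})\le e(\Gamma_{r+2})/(2K_1^2)$. Otherwise we would have
$$Ks\ge e(\Gamma)\ge\Big(1+\frac1{2K_1^2}\Big)^{R/2}\frac{\delta^2s}{(9R)^d},$$
which is false for large $R$.

For this $r$, the right side of (13) is at most
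$$-\Big(\frac{\delta^2}{2K_1(9R)^d}-Ke^{-R/K}-K\varepsilon-K\tau\Big)s .$$
Choose $R$ large, and then $\varepsilon$ and $\tau$ small, so that the bracket is positive. There are at most $(Kn)^{Ks}$ triples $(\Gamma,A,\alpha)$ of size $s$. Summing over them and over $s$ gives a probability $o(1/n)$, which proves (H$_{L+1}$).

If $V$ has side $1$, then $A$ is empty, and the same argument needs no hypothesis. ∎

### 6.3 Proof of Theorem 2

Choose $j_0=j_0(n)\to\infty$ with $2^{j_0}g_n\to0$. Let $\mathcal I$ be the interval around $\lambda_0$ on which $|2^{j_0}\Delta|\le3\tau/2$, and let $w_n\to0$ be its length. There is no circularity, since $\tau$ and $g_n$ do not depend on $w_n$.

Let $\lambda\in\mathcal I$. For $j\le j_0$, Lemma 11 shows that (H$_{2^j}$) implies $y_j=2^j\Delta+o(1)$. So Proposition 12 gives (H$_L$) for all $L\le2^{j_0}$. Moreover, $y_{j_0}$ takes values above $\tau$ and below $-\tau$ on $\mathcal I$.

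We construct nested closed intervals $\mathcal I_j\subset\mathcal I$, for $j\ge j_0$, with two properties:

- throughout $\mathcal I_j$, (H$_L$) holds for all $L\le2^j$;
- $y_j$ maps $\mathcal I_j$ onto $[-\tau,\tau]$.

The interval $\mathcal I_{j_0}$ exists by continuity. Given $\mathcal I_j$, Proposition 12 extends (H$_L$) to all $L\le2^{j+1}$ on it. Apply Proposition 6 to a cube of side $2^j$ inside a cube of side $2^{j+1}$. This gives $2^j(\omega_{\sigma,j+1}-\omega_{\sigma,j})=o(n)$, and hence
$$y_{j+1}=2y_j+o(1)$$
uniformly in $j$. So $y_{j+1}$ takes values above $\tau$ and below $-\tau$ on $\mathcal I_j$, and $\mathcal I_{j+1}$ exists.

Take $\lambda_n\in\bigcap_j\mathcal I_j$. At $\lambda_n$, (H$_L$) holds for every $L$, and Lemma 11 gives Theorem 2. ∎

### 6.4 Proof of Theorem 1

Fix $\sigma$. Let $I_V(t)$ be the mutual information with matrix parameter $t$ on $V$ and scalar strength $\lambda_nq_\sigma$ elsewhere. It is concave in $t$. As the cube $V$ grows,
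$$\frac{I_V(t)-I_V(\lambda_n)}{n|V|}\to I_n(t)-I_n(\lambda_n).$$
By the I-MMSE relation and Theorem 2, uniformly in $V$,
$$\frac{I_V'(\lambda_n)}{n|V|}=\frac1{4|V|}\sum_{c\in V}\big(\rho^2-\mathbb E\langle m_c^2\rangle\big)+O(1/n)=\frac{\rho^2-q_\sigma^2}4+o(1).$$
So for each sign, $I_n$ has a supergradient at $\lambda_n$ equal to $(\rho^2-q_\sigma^2)/4+o(1)$. For large $n$ these two supergradients differ, and $I_n$ is not differentiable at $\lambda_n$.

Conversely, by (6) and concavity, every limit of supergradients of $I_n$ at $\lambda_n$ is a supergradient of $\lambda\mapsto\min\Psi_\lambda$ at $\lambda_0$. It therefore lies between $(\rho^2-q_+^2)/4$ and $(\rho^2-q_-^2)/4$. This identifies the limits of both one-sided derivatives. ∎
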